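# Lower Bounds for Solving Low-Rank Representation by Inexact ALM

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust low-rank representation (LRR) is commonly computed by the inexact augmented Lagrange multiplier (ALM) method of Liu, Lin and Yu. We determine the limits of this solver, started from zero and run in exact arithmetic.

With the published parameters, for every data matrix of rank $r$ and every weight $\lambda$, the error term has Frobenius norm at most $30\sqrt r$ throughout the first $10^{11}$ iterations. For $\lambda\le30$, the solver declares convergence within 388 iterations. So the amount of corruption it can remove does not grow with the number $n$ of samples.

We then allow any rescaling of the data, any weight, any nondecreasing penalties and any averaging of the iterates. Under the best such tuning, the worst-case number of iterations needed for a small relative error $\varepsilon$ is $\Theta(\sqrt n/\varepsilon)$. Penalties that grow geometrically at a fixed rate need $\Omega(n/\varepsilon^2)$ iterations. The hard data are unit vectors in $\mathbb R^6$, all but at most eight of which lie on two orthogonal planes. The $\Omega(\sqrt n/\varepsilon)$ bound also holds for the linearized solver LADMAP.

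## 1. Introduction

Many data sets lie close to a union of subspaces, with some samples grossly corrupted. *Low-rank representation* (LRR) (Liu et al., 2010) segments such data by solving

$$\min_{Z,E}\ \|Z\|_*+\lambda\|E\|_{2,1},\quad\text{s.t. } X=XZ+E, \tag{1}$$

and clustering the graph defined by $Z$. Here $\|\cdot\|_*$ sums the singular values and $\|\cdot\|_{2,1}$ sums the column norms. If $E$ is forced to be zero, the solution is the shape interaction matrix $P=X^\dagger X$ of Costeira & Kanade (1998); see (Liu et al., 2013). That matrix is sensitive to outliers, so the robustness of LRR rests on the error term $E$.

Problem (1) provably identifies outliers under suitable conditions (Liu et al., 2012). Such guarantees concern the exact minimizer. What a user obtains is the output of an iterative solver, and the one proposed with LRR is an inexact augmented Lagrange multiplier (ALM) method. We ask how much of the robustness of (1) this solver can deliver, and how far tuning can improve it.

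**Previous Work.** The relevant results concern convergence, rates and lower bounds.

For robust PCA, Lin et al. (2010) prove that inexact ALM converges if the penalties $\mu_t$ are nondecreasing and $\sum_t1/\mu_t=\infty$. They also show that it may miss the optimum if the sum is finite. This is the closest earlier negative result. For LRR, Liu et al. (2013) warn against a large growth ratio, use the ratio $1.1$, and report 50 to 300 iterations. Lin et al. (2011) give a convergent linearized method with adaptive, nondecreasing penalties, called LADMAP.

With a fixed penalty, the two-block alternating direction method (ADMM) has an $O(1/T)$ rate after $T$ averaged iterations (He & Yuan, 2012). Three-block ADMM can diverge, but it converges under an orthogonality condition on the blocks (Chen et al., 2016), which the splitting used for LRR satisfies.

Tight examples for ADMM appear in (Nishihara et al., 2015; Davis & Yin, 2016; Zamani et al., 2022; Chen et al., 2026). They fix the penalty and choose the objective from a broad class of convex functions. Ouyang & Xu (2021) prove lower bounds for methods based on matrix-vector products, which excludes the linear solve in inexact ALM. In LRR the two norms and the starting point are prescribed, and the dictionary must equal the data. We know of no earlier lower bound for this solver that grows with the number of samples.

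**Our Contributions.** We show that the iterates of inexact ALM respond slowly to the data, whereas accurate solutions of (1) must sometimes respond very strongly. Deriving slow convergence from stability is an idea used by Chen et al. (2018) for gradient methods. Our potential function adapts the usual one for ADMM, with the scaling of Lin et al. (2010). The results are:

- With the published parameters, the solver has a *correction budget* of $30\sqrt{\mathrm{rank}(X)}$ for its first $10^{11}$ iterations, on every input and for every $\lambda$ (Theorem 3.1). The constant cannot be lowered to 17.
- With the best rescaling, nondecreasing penalties and averaging, its worst-case iteration complexity for $n$ samples and small relative error $\varepsilon$ is $\Theta(\sqrt n/\varepsilon)$ (Theorems 3.2 and 3.3). A constant penalty attains this order. Geometric growth at a fixed rate needs $\Omega(n/\varepsilon^2)$ iterations.
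- The $\Omega(\sqrt n/\varepsilon)$ bound extends to LADMAP (Theorem 3.4).

## 2. Problem Formulation

Let $X\in\mathbb R^{D\times n}$ be nonzero, with one sample per column. We write $|\cdot|$ for the Frobenius or Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\oplus$ for a block-diagonal sum. Eliminating $E$ from (1) gives the objective

$$F(Z)=\|Z\|_*+\lambda\|X-XZ\|_{2,1},$$

whose minimum we denote by $F^*$. Algorithm 1 is the solver of (Liu et al., 2010). For the proofs we write it with a dictionary $A$ and data $B$. To *run it on $X$* means to take $A=B=X$.

**Algorithm 1** Inexact ALM

**Input:** matrices $A,B$, weight $\lambda$, penalties $\mu_0,\mu_1,\ldots>0$.

**Initialize:** $Z_0=W_0=0$ and $E_0=Y_0=0$.

**For** $t=0,1,\ldots$:

1. $J_{t+1}=\arg\min_J\ \|J\|_*+\frac{\mu_t}2|J-(Z_t+W_t/\mu_t)|^2$.
2. $Z_{t+1}=(I+A^\top A)^{-1}\big(A^\top(B-E_t)+J_{t+1}+(A^\top Y_t-W_t)/\mu_t\big)$.
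3. $E_{t+1}=\arg\min_E\ \lambda\|E\|_{2,1}+\frac{\mu_t}2|E-(B-AZ_{t+1}+Y_t/\mu_t)|^2$.
4. $Y_{t+1}=Y_t+\mu_t(B-AZ_{t+1}-E_{t+1})$ and $W_{t+1}=W_t+\mu_t(Z_{t+1}-J_{t+1})$.

**Problem 2.1** *Determine how much corruption Algorithm 1 can remove, and how many iterations it needs to produce $Z$ with $F(Z)\le(1+\varepsilon)F^*$.*

We work in exact arithmetic and use two settings. The second gives the user much more freedom.

**Assumption 1 (published parameters).** The algorithm is run on $X$ with $\mu_t=\min(10^{-6}\cdot1.1^t,\ 10^{10})$. Its stopping test is that all entries of $X-XZ_t-E_t$ and $Z_t-J_t$ are below $10^{-8}$ in magnitude.

**Assumption 2 (arbitrary tuning).** The algorithm is run for $T$ iterations on $cX$, with any scale $c>0$, any weight $\lambda'>0$ and any penalties. The *output* $\bar Z$ is any convex combination of $Z_1,\ldots,Z_T$. All these choices may depend arbitrarily on $X$, $\lambda$ and $\varepsilon$.

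The penalties enter our bounds through one number $K$, called a *gain*. It may be taken from any applicable line of

$$K=\begin{cases}T,&\text{if the penalties are nondecreasing},\\[2pt] \sqrt{T/(1-\rho^{-2})},&\text{if }\mu_t\ge\rho\mu_{t-1}\text{ for }1\le t<T,\text{ where }\rho>1,\\[2pt] T\prod_{t=1}^{T-1}\max(1,\mu_{t-1}/\mu_t),&\text{for any penalties}.\end{cases} \tag{2}$$

The last line gives $K=O(T)$ whenever the total factor by which the penalty decreases is bounded.

## 3. The Limits of Inexact ALM

### 3.1. Passive Sequences

Let $R_t=B-AZ_t$. Within iteration $t$ we drop the index and mark updated variables by $+$. Put

$$u=\frac{W_t}{\mu_t},\quad v=\frac{Y_t}{\mu_t},\quad u^+=\frac{W_{t+1}}{\mu_t},\quad v^+=\frac{Y_{t+1}}{\mu_t},\quad g=u+Z-J^+.$$

Steps 2 and 4 are the linear relations

$$u^+=u+Z^+-J^+=A^\top(v+R^+-E),\qquad v^+=v+R^+-E^+. \tag{3}$$

Steps 1 and 3 say that

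$$\mu_tg\in\partial\|J^+\|_*,\qquad \mu_tv^+\in\lambda\,\partial\|E^+\|_{2,1}. \tag{4}$$

Call a sequence *passive for $(A,B)$* if it starts from zero, obeys Steps 2 and 4, and satisfies $\langle J^+,g\rangle\ge0$ and $\langle E^+,v^+\rangle\ge0$ in every iteration. By (4), every run is passive. Subdifferentials are monotone, so the difference of two runs that differ only in their data $B,B'$ is passive for $(A,B-B')$.

We use the following energy identity, which is proved in the appendix.

**Lemma 3.1** *Let $AZ^\circ+E^\circ=B$ and $N_t=|Z_t-Z^\circ|^2+|E_t-E^\circ|^2$. Then (3) implies*

$$\begin{aligned}&N^++|u^+|^2+|v^+|^2+|J^+-Z|^2+|R^+-E|^2\\&\qquad=N+|u|^2+|v|^2-2\langle J^+-Z^\circ,g\rangle-2\langle E^+-E^\circ,v^+\rangle.\end{aligned}$$

Convergence proofs take $(Z^\circ,E^\circ)$ to be optimal. Taking instead a feasible pair of small norm shows that the iterates cannot travel far.

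**Lemma 3.2** *Let $AZ^\circ+E^\circ=B$ and $\delta=(|Z^\circ|^2+|E^\circ|^2)^{1/2}$. A passive sequence with gain $K$ satisfies, for $1\le t\le T$,*

$$|Z_t-Z^\circ|\le\sqrt2K\delta,\qquad |E_t-E^\circ|\le\sqrt2K\delta,\qquad |R_t-E^\circ|\le3K\delta.$$

**Proof.** For $t\ge1$ define

$$y_t^2=|W_t/\mu_{t-1}|^2+|Y_t/\mu_{t-1}-E^\circ|^2,\qquad \Psi_t=N_t+y_t^2+|R_t-E_{t-1}|^2.$$

In Lemma 3.1, use passivity and the inequality $2\langle Z^\circ,g\rangle\le2\langle Z^\circ,u\rangle+|Z^\circ|^2+|J^+-Z|^2$. Completing squares gives

$$\Psi_{t+1}\le N_t+|u+Z^\circ|^2+|v|^2+|E^\circ|^2.$$

In particular $\Psi_1\le2\delta^2$. For $t\ge1$ let $\theta=\mu_{t-1}/\mu_t$ and $\bar\theta=\max(1,\theta)$. Then

$$(u+Z^\circ,\ v)=\theta\,(W_t/\mu_{t-1},\ Y_t/\mu_{t-1}-E^\circ)+(Z^\circ,\ \theta E^\circ),$$

and so

$$\Psi_{t+1}\le N_t+(\theta y_t+\bar\theta\delta)^2+|E^\circ|^2.$$

It follows that $\sqrt{\Psi_{t+1}}\le\bar\theta(\sqrt{\Psi_t}+\sqrt2\delta)$. If $\theta\le1/\rho<1$, Cauchy–Schwarz gives $(\theta y_t+\delta)^2\le y_t^2+\delta^2/(1-\theta^2)$, and hence

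$$\Psi_{t+1}\le\Psi_t+\frac{\delta^2}{1-\rho^{-2}}+|E^\circ|^2. \tag{5}$$

Thus $\Psi_t\le2K^2\delta^2$ in each case of (2), which proves the first two bounds. Finally,

$$|R_t-E^\circ|\le|R_t-E_{t-1}|+|E_{t-1}-E^\circ|\le2\sqrt2K\delta.\qquad\blacksquare$$

### 3.2. The Correction Budget

**Theorem 3.1** *Let $X$ have rank $r$ and least nonzero singular value $\sigma_r$, and let $P=X^\dagger X$. Under Assumption 1, the following hold.*

*(a) For every $\lambda>0$ and $1\le t\le10^{11}$, even if the stopping test is ignored,*

$$|E_t|\le30\sqrt r,\qquad |X-XZ_t|\le60\sqrt r,\qquad |Z_t-P|\le60\sqrt r/\sigma_r.$$

*(b) If $\lambda\le30$, the stopping test is met within 388 iterations.*

**Proof.** (a) Take $(Z^\circ,E^\circ)=(P,0)$ in the proof of Lemma 3.2. Then $\delta^2=r$ and $\Psi_1\le2r$. For $1\le t\le133$, inequality (5) gives $\Psi_{t+1}\le\Psi_t+5.77r$.

For later iterations we use $\|\mu_tg\|\le1$ and $\|P\|_*=r$. Lemma 3.1 and passivity give

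$$\Psi_{t+1}\le\Psi_t+2\langle P,g\rangle\le\Psi_t+2r/\mu_t.$$

Since $\mu_{134}>0.35$, the sum of $2/\mu_t$ over $134\le t<10^{11}$ is at most $22/0.35+20<83$. Therefore

$$\Psi_t\le(2+133\cdot5.77+83)\,r<900r.$$

This bounds both $|E_t|$ and $|R_t-E_{t-1}|$ by $30\sqrt r$, so $|R_t|\le60\sqrt r$. By induction, the columns of $J_t$, $Z_t$ and $W_t$ lie in the range of $X^\top$. Hence $P-Z_t=X^\dagger R_t$, which gives the last bound.

(b) By (4), the columns of $Y_t$ have norm at most $\lambda$, and those of $\mu_tg$ have norm at most 1. Substituting $R^+=R-X(Z^+-Z)$ and $Z^+-Z=u^+-g$ into (3) yields

$$(I+X^\top X)u^+=X^\top(v+R-E)+X^\top Xg.$$

For $t\ge1$ we have

$$\mu_t(v+R-E)=Y_t+\frac{\mu_t}{\mu_{t-1}}(Y_t-Y_{t-1}),$$

whose columns have norm at most $3.2\lambda$. Also $\|(I+X^\top X)^{-1}X^\top\|\le1/2$ and $\|(I+X^\top X)^{-1}X^\top X\|\le1$. So the columns of $W_{t+1}$ have norm at most $1+1.6\lambda$.

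The two tested residuals are $(Y_{t+1}-Y_t)/\mu_t$ and $(W_{t+1}-W_t)/\mu_t$. At $t=387$ we have $\mu_t=10^{10}$, so their entries are at most $(2+3.2\cdot30)\cdot10^{-10}<10^{-8}$ in magnitude. ■

The theorem matters when the corruption has squared norm well above $900r$, as happens with many samples or a large data scale. For example, draw the samples independently from a fixed distribution on $\mathbb R^D$ with a finite, nonzero second moment matrix. Then $\sigma_r^2/n$ almost surely tends to a positive limit. The iterates in (a) therefore satisfy $|Z_t-P|=O(n^{-1/2})$ *uniformly in $\lambda$*. On large samples they reproduce the non-robust shape interaction matrix, however the weight is chosen.

Changing the regularizers does not remove the budget. A run stays passive if Steps 1 and 3 apply any maps $S$ with $\langle S(Q),Q-S(Q)\rangle\ge0$. This includes every rule that multiplies singular values, columns or entries by factors in $[0,1]$, such as hard thresholding. For all such variants, Lemma 3.2 gives $|E_t|\le67\sqrt r$ during the first 387 iterations of the published schedule.

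### 3.3. The Lower Bound under Arbitrary Tuning

The budget depends on the scale of the data, so one may hope to escape it by rescaling. The next theorem limits what rescaling and the other choices in Assumption 2 can achieve.

**Theorem 3.2** *Let $n\ge808$ be divisible by 4, and let $0<\varepsilon\le10^{-4}$. There are $\lambda>0$ and $X\in\mathbb R^{6\times n}$ with unit columns, all but at most eight of which lie on two orthogonal planes, with the following property. Under Assumption 2, $F(\bar Z)\le(1+\varepsilon)F^*$ implies*

$$K\ge10^{-5}\sqrt n/\varepsilon.$$

*In particular, nondecreasing penalties need $T\ge10^{-5}\sqrt n/\varepsilon$. Penalties that grow by a factor of at least $\rho>1$ in each iteration need $T\ge10^{-10}(1-\rho^{-2})\,n/\varepsilon^2$.*

The proof uses two lemmas. The first says that the corrected data $XZ_t$ is a stable function of $X$ when $XX^\top$ is held fixed.

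**Lemma 3.3** *Let $X,X'$ have the same size and satisfy $XX^\top=X'X'^\top$. Run Algorithm 1 on both, with the same weight and penalties. Then*

$$|XZ_t-X'Z_t'|\le3K|X-X'|\qquad(1\le t\le T).$$

**Proof.** We have $X'=XO$ for an orthogonal matrix $O$. Multiply $J_t',Z_t',W_t'$ on the left by $O$. Since the nuclear norm is orthogonally invariant, the result is the run with $(A,B)=(X,X')$.

Subtract this run from the run on $X$. The difference is passive for $(X,X-X')$, and its residual is $X-X'-(XZ_t-X'Z_t')$. Apply Lemma 3.2 with $(Z^\circ,E^\circ)=(0,X-X')$. ■

The second lemma says that accurate solutions are far less stable. A slight tilt of many short columns decides whether one long column is kept or mostly removed.

**Lemma 3.4** *Let $m\ge200$ and $0<\beta\le1/10$. There are $X_1,X_2\in\mathbb R^{2\times(m+2)}$, each with its first $m$ columns equal, such that*

$$X_1X_1^\top=X_2X_2^\top,\qquad\|X_i\|\le1,\qquad|X_1-X_2|\le9\beta^2/\sqrt m.$$

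*Their objectives $F_i$ with weight 1 satisfy $F_1^*+F_2^*\le9/4$. Moreover, if $F_i(C_i)<F_i^*+0.08\beta^2$ for $i=1,2$, then $|X_1C_1-X_2C_2|>0.124$.*

**Proof.** In $\mathbb R^{m+2}$ take the orthonormal vectors

$$\ell=(1,\ldots,1,0,0)^\top/\sqrt m,\qquad h=e_{m+1},\qquad d=e_{m+2}.$$

Put $\eta=1/\sqrt m$, $M=\sqrt{1-\beta^2}$, $\tau=8\beta^2/M<0.081$ and $\tau'=\sqrt{1-\tau^2}$. Define

$$s=\beta\ell+Mh,\qquad w_1=d,\qquad w_2=\tau(M\ell-\beta h)+\tau'd,\qquad X_i=\begin{bmatrix}Ms^\top\\ \eta w_i^\top\end{bmatrix}.$$

Each pair $s,w_i$ is orthonormal, so $X_iX_i^\top=\mathrm{diag}(M^2,\eta^2)$. Also $|X_1-X_2|\le\eta\tau\sqrt{1+\tau^2}\le9\eta\beta^2$.

For a coefficient matrix $C$, write $z=s^\top Ch$. For any $E$ with $m+2$ columns, the triangle inequality gives $\|E\|_{2,1}\ge\sqrt m|E\ell|+|Eh|+|Ed|$. We apply this to $E=X_i-X_iC$.

*The first matrix.* Taking $C=ss^\top$ shows that $F_1^*\le1+\eta$. Let $M'=\sqrt{1-4\beta^2}$. The matrix $s(2\beta\ell+M'h)^\top+\eta dd^\top$ has spectral norm 1, and $\sqrt mM\ge2\beta$. Hence every $C$ satisfies

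$$\begin{aligned}\|C\|_*&\ge2\beta\,s^\top C\ell+M'z+\eta\,d^\top Cd,\\ \|X_1-X_1C\|_{2,1}&\ge2\beta(\beta-s^\top C\ell)+M(M-z)+\eta(1-d^\top Cd).\end{aligned}$$

Adding these gives $F_1(C)\ge1+\eta+\beta^2-(M-M')z$. Since $0<M-M'=3\beta^2/(M+M')\le1.52\beta^2$,

$$z\le1/2\quad\Longrightarrow\quad F_1(C)\ge F_1^*+0.24\beta^2. \tag{6}$$

*The second matrix.* Consider

$$C=\tfrac18(s+8\beta w_2)(h+8\beta\ell)^\top,$$

whose nuclear norm is $1/8+8\beta^2$. Since $w_2^\top\ell=8\beta^2$, its residual vanishes in the first $m$ columns. The last two residual columns are

$$\big(M(M-1/8),\ -\eta\beta(1+\tau)\big)^\top\quad\text{and}\quad(0,\ \eta\tau')^\top.$$

Using $\sqrt{a^2+b^2}\le a+b^2/(2a)$ for $a>0$, we get

$$F_2^*\le8\beta^2+\eta\tau'+M^2+(1-M)/8+\eta^2\beta^2. \tag{7}$$

This is below $1.16$, while $F_1^*<1.08$. So $F_1^*+F_2^*\le9/4$.

Let $\eta'=\sqrt{1-\eta^2}$. The matrix $sh^\top+w_2(\eta'\ell+\eta d)^\top$ has spectral norm 1, and $\sqrt m\,\eta=1\ge\eta'$. Hence every $C$ satisfies

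$$\begin{aligned}\|C\|_*&\ge z+\eta'\,w_2^\top C\ell+\eta\,w_2^\top Cd,\\ \|X_2-X_2C\|_{2,1}&\ge\eta'(8\beta^2-w_2^\top C\ell)+M(M-z)+\eta(\tau'-w_2^\top Cd).\end{aligned}$$

Add these, subtract (7), and use $1-\eta'\le\eta^2$. The result is

$$F_2(C)-F_2^*\ge(1-M)(z-1/8)-9\eta^2\beta^2.$$

Since $1-M\ge\beta^2/2$ and $\eta^2\le1/200$,

$$z\ge3/8\quad\Longrightarrow\quad F_2(C)\ge F_2^*+0.08\beta^2. \tag{8}$$

The $(1,m+1)$ entry of $X_iC$ is $Mz$. By (6) and (8), these entries of $X_1C_1$ and $X_2C_2$ differ by more than $M/8>0.124$. ■

**Proof (of Theorem 3.2).** Apply Lemma 3.4 with $m=n/4-2$ and $\beta^2=100\varepsilon$. We first equalize the column norms, and then combine the two matrices into one input.

*Equalizing the norms.* Let $b_i$ have entries $(\varepsilon^{-2}-|X_ie_j|^2)^{1/2}$ for $1\le j\le m+2$. Define

$$Q_\pm=\frac1{\sqrt2}\begin{bmatrix}I\\ \pm I\end{bmatrix},\qquad \tilde X_i=\begin{bmatrix}X_iQ_+^\top\\ b_i^\top Q_-^\top\end{bmatrix}.$$

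All columns of $\tilde X_i$ have norm $1/(\sqrt2\varepsilon)$, and $2m$ of them lie in one plane. Since $|X_1|=|X_2|$, we have $|b_1|=|b_2|$, and so $\tilde X_1\tilde X_1^\top=\tilde X_2\tilde X_2^\top$. The function $a\mapsto(\varepsilon^{-2}-a^2)^{1/2}$ is 1-Lipschitz on $[0,1]$. Therefore

$$|\tilde X_1-\tilde X_2|\le\sqrt2\,|X_1-X_2|\le1300\,\varepsilon/\sqrt m. \tag{9}$$

Let $\tilde F_i$ be the objective of $\tilde X_i$ with weight $1/\sqrt2$. For any $C$, its value at

$$Q_+CQ_+^\top+Q_-b_ib_i^\top Q_-^\top/|b_i|^2$$

is $1+F_i(C)$. Hence $\tilde F_i^*\le1+F_i^*$.

Conversely, take any $G$ and put $G_\pm=Q_\pm^\top GQ_\pm$. The nuclear norm of a block matrix is at least the sum of the nuclear norms of its diagonal blocks (Liu et al., 2010, Lemma 3.1). Since $[Q_+,Q_-]$ is orthogonal, $\|G\|_*\ge\|G_+\|_*+\|G_-\|_*$.

Next, $\|EQ_\pm\|_{2,1}\le\|E\|_{2,1}/\sqrt2$ for every $E$. So the error term of $\tilde F_i(G)$ is at least each of

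$$\|X_i-X_iG_+\|_{2,1}\quad\text{and}\quad|b_i^\top-b_i^\top G_-|.$$

Average these two bounds with weights $1-\varepsilon$ and $\varepsilon$. Because $\varepsilon|b_i|\ge1$, we have $\|G_-\|_*+\varepsilon|b_i^\top-b_i^\top G_-|\ge1$. Thus

$$\tilde F_i(G)\ge1+(1-\varepsilon)F_i(G_+). \tag{10}$$

*The input.* Let $X=\sqrt2\varepsilon\,(\tilde X_1\oplus\tilde X_2)$ and $\lambda=1/(2\varepsilon)$. This matrix has the stated geometry, and

$$F(G_1\oplus G_2)=\tilde F_1(G_1)+\tilde F_2(G_2).$$

With $f=F_1^*+F_2^*\le9/4$, we get $F^*\le2+f$.

Fix the scale, weight and penalties that the user chooses for $X$. Every step of Algorithm 1 preserves block-diagonal structure. So the run on $cX$ is the direct sum of two runs, on equal multiples of $\tilde X_1$ and $\tilde X_2$, with the same weight and penalties. Write $\bar Z=G_1\oplus G_2$. The common scale cancels in Lemma 3.3. Averaging over the iterates and using (9), we obtain

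$$|\tilde X_1G_1-\tilde X_2G_2|\le3900K\varepsilon/\sqrt m. \tag{11}$$

Now suppose $F(\bar Z)\le(1+\varepsilon)F^*$, and put $C_i=Q_+^\top G_iQ_+$. By (10),

$$F_1(C_1)+F_2(C_2)-f\le\frac{\varepsilon(2+2f)}{1-\varepsilon}<8\varepsilon=0.08\beta^2.$$

Lemma 3.4 gives $|X_1C_1-X_2C_2|>0.124$. The matrix $X_iC_i$ consists of the first two rows of $\tilde X_iG_iQ_+$, so the left side of (11) also exceeds $0.124$. Since $\sqrt m\ge\sqrt n/2.01$, we conclude that $K\ge10^{-5}\sqrt n/\varepsilon$. ■

### 3.4. A Matching Upper Bound

The standard averaging argument (He & Yuan, 2012) attains the lower bound once the data are scaled to make the weight equal to 1.

**Theorem 3.3** *For any $X\ne0$ and $\lambda>0$, run Algorithm 1 on $\lambda X$ with weight 1 and a constant penalty $\mu\in[\sqrt n/F^*,\ 2\sqrt n/F^*]$. Then $\bar Z=\frac1T\sum_{t=1}^TZ_t$ satisfies*

$$F(\bar Z)\le\Big(1+\frac{3\sqrt n}{2T}\Big)F^*.$$

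**Proof.** The rescaling leaves $F$ unchanged. In Lemma 3.1 take $(Z^\circ,E^\circ)$ optimal for the rescaled problem, so that $N_0\le(F^*)^2$. Let bars denote averages over $1\le t\le T$. Summing the identity, and using (4) and convexity, gives

$$\|\bar J\|_*+\|\bar E\|_{2,1}-F^*\le\frac{\mu(F^*)^2}{2T}-\frac{|W_T|^2+|Y_T|^2}{2\mu T}.$$

Step 4 gives $\bar Z-\bar J=W_T/(\mu T)$ and $\bar R-\bar E=Y_T/(\mu T)$. On matrices with $n$ columns, both $\|\cdot\|_*$ and $\|\cdot\|_{2,1}$ are at most $\sqrt n\,|\cdot|$. Since $\sqrt n\,a-a^2/2\le n/2$ for every real $a$,

$$F(\bar Z)-F^*\le\frac1T\Big(\frac{\mu(F^*)^2}2+\frac n\mu\Big)\le\frac{3\sqrt n}{2T}F^*.\qquad\blacksquare$$

This tuning uses $F^*$ up to a factor of two, which Assumption 2 permits. So, in the range of Theorem 3.2, the worst-case complexity under the best tuning with nondecreasing penalties is $\Theta(\sqrt n/\varepsilon)$.

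### 3.5. The Linearized Solver

LADMAP (Lin et al., 2011) removes the variable $J$. It starts from zero, uses nondecreasing penalties, and fixes a constant $\xi>\|A\|^2$. In the notation of Section 3.1, one iteration is

$$\begin{aligned}E^+&=\arg\min_E\ \lambda\|E\|_{2,1}+\tfrac{\mu_t}2|E-(B-AZ+v)|^2,\\ \hat v&=v+B-AZ-E^+,\\ Z^+&=\arg\min_C\ \|C\|_*+\tfrac{\mu_t\xi}2|C-(Z+A^\top\hat v/\xi)|^2,\\ v^+&=v+B-AZ^+-E^+.\end{aligned}$$

**Theorem 3.4** *On the input of Theorem 3.2, LADMAP needs $T\ge10^{-5}\sqrt n/\varepsilon$ iterations to reach $F(\bar Z)\le(1+\varepsilon)F^*$. This holds for every scale, weight, admissible $\xi$, nondecreasing penalty sequence and convex combination of the iterates.*

**Proof.** Consider the difference of two runs with the same dictionary and parameters, and let $B$ now denote the difference of their data. Monotonicity of the subdifferentials gives

$$\begin{aligned}0&\le\langle E^+,\hat v\rangle+\langle Z^+,A^\top\hat v-\xi(Z^+-Z)\rangle\\&=\langle B+v-v^+,\hat v\rangle-\xi\langle Z^+,Z^+-Z\rangle.\end{aligned}$$

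Expand the inner products into squares, and use $|\hat v-v^+|^2=|A(Z^+-Z)|^2\le\xi|Z^+-Z|^2$. We obtain

$$\xi|Z^+|^2+|v^+|^2\le\xi|Z|^2+|v|^2+2\langle B,\hat v\rangle-|\hat v-v|^2\le\xi|Z|^2+|v+B|^2.$$

Raising the penalty only shrinks the scaled multiplier. So $(\xi|Z|^2+|v|^2)^{1/2}$ grows by at most $|B|$ per iteration, and $|AZ_t|\le t|B|$.

The change of dictionary in Lemma 3.3 applies to LADMAP as well, so that lemma holds with $K=T$. LADMAP also preserves direct sums. These are the only properties of the solver used in the proof of Theorem 3.2. ■

## 4. Examples

The examples below are analytical. They show that the budget is nearly sharp, and that the solver can be slow even when (1) recovers the clean data exactly.

### 4.1. Toy Data

Suppose that $\sum_{t<T}\mu_t\le1$, and put

$$\sigma^2=\sum_{0\le i\le t<T}\mu_i/\mu_t.$$

Run Algorithm 1 on the scalar $X=\sigma$, first with $\lambda=0$. Then $Y_t=0$, and $E_t=\sigma(1-Z_t)$ for $t\ge1$. Relation (3) gives $E_{t+1}-E_t=W_{t+1}/(\sigma\mu_t)$.

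We claim that $E_t\ge\sigma/2$ for some $t\le T$. Otherwise $Z_1,\ldots,Z_T>1/2$. In that case induction gives $J_t=0$ and $Z_t\le1$ for $1\le t\le T$. Indeed, if these hold up to $t$, then $0\le\mu_tZ_t+W_t\le\sum_{i\le t}\mu_i\le1$, so $J_{t+1}=0$. Then $W_{t+1}=\sum_{i\le t}\mu_iZ_{i+1}>0$, so $E_{t+1}>E_t\ge0$ and $Z_{t+1}<1$. Summing the increments now gives $E_T>\sigma/2$, a contradiction.

Under Assumption 1 we may take $T=120$, which gives $\sigma^2>1210$ and $\sigma/2>17$. The iterates are continuous in $\lambda$, and the run on $\sigma I_r$ consists of $r$ scalar runs. Hence some iterate has $|E_t|>17\sqrt r$ for small positive $\lambda$. So the constant 30 in Theorem 3.1 is within a factor of two of the best possible.

### 4.2. Slightly Corrupted Data

Let $X=X_c\oplus X_o$, where $X_c$ holds the clean samples and $X_o$ holds $m$ outliers orthogonal to them. Let $P_c=X_c^\dagger X_c$, and let $\lambda_0$ be the largest column norm of $(X_c^\dagger)^\top$. The following elementary recovery statement, of the kind studied by Liu et al. (2012), is proved in the appendix.

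**Lemma 4.1** *If $\lambda_0<\lambda<1/(\sqrt m\|X_o\|)$, then $Z^*=P_c\oplus0$ is the unique minimizer of $F$.*

A single outlier slows the solver on every large, well-spread, low-rank data set.

**Proposition 4.1** *Let $X_c$ have $n_c$ columns and rank $r$. Let $\kappa$ be the ratio of its largest and least nonzero singular values, and suppose the diagonal entries of $P_c$ are at most $\nu r/n_c$. Add one orthogonal outlier of norm $1/(2\lambda_0)$, so that Lemma 4.1 applies for $\lambda_0<\lambda<2\lambda_0$. Under Assumption 2, $\|\bar Z-Z^*\|\le1/2$ implies*

$$K\ge\frac1{6\sqrt\kappa}\Big(\frac{n_c}{\nu r}\Big)^{1/4}.$$

**Proof.** The run splits into two blocks, so $\bar Z=C\oplus z$. Accuracy requires $z\le1/2$ and $|C|\ge\sqrt r/2$.

On the outlier block, Lemma 3.2 with $(Z^\circ,E^\circ)=(1,0)$ gives $c/(4\lambda_0)\le3K$. On the clean block, the pair $(0,cX_c)$ gives $\sqrt r/2\le\frac32Kc|X_c|$. Eliminating $c$ yields

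$$K^2\ge\frac{\sqrt r}{36\lambda_0|X_c|}.$$

Finally, $\lambda_0\le\sqrt{\nu r/n_c}/\sigma_r(X_c)$ and $|X_c|\le\sqrt r\,\|X_c\|$. ■

The same conflict between two scales rules out even coarse approximation of the objective.

**Proposition 4.2** *For positive integers $p,q$, let $X_c$ be a row of $p$ entries equal to $q/p$. Let $X_o=I_q/q$ and $\lambda=1$. Under Assumption 2, $F(\bar Z)\le(q/4)F^*$ implies $K\ge p^{1/4}/(5q)$.*

**Proof.** The matrix $P_c\oplus0$ shows that $F^*\le2$. Write $\bar Z=C\oplus G$, so that $F(\bar Z)\le q/2$.

We have $\mathrm{tr}\,G\le q/2$, so $|I_q-G|\ge\sqrt q/2$. Lemma 3.2 with the pair $(I_q,0)$ gives $c\le6Kq$.

We also have $\|X_cC\|_{2,1}\ge q/2$, so $|X_cC|\ge|X_c|/2$ and $|C|\ge1/2$. The pair $(0,cX_c)$ now gives

$$\tfrac12\le\tfrac32Kcq/\sqrt p\le9K^2q^2/\sqrt p.\qquad\blacksquare$$

So with nondecreasing penalties and any fixed number of iterations, the worst-case approximation factor is $\Omega(n^{1/4})$.

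### 4.3. Heavily Corrupted Data

Take $p$ copies of each of $e_1,e_2\in\mathbb R^D$, where $D\ge3$, and add any $m<p$ unit outliers orthogonal to both. Then $\lambda_0=1/p$ and $\sqrt m\|X_o\|\le m$. By Lemma 4.1, problem (1) removes every outlier exactly whenever $1/p<\lambda<1/m$. The outliers may form almost a third of the data.

Under Assumption 1, however, Theorem 3.1 shows that at most $3600D$ columns of $E_t$ have norm $1/2$ or more, for every $\lambda$ and every $t\le10^{11}$. For fixed $D$, the fraction of outliers flagged at this threshold tends to zero as $m$ grows.

## 5. Conclusion and Future Work

The robustness of the LRR model does not automatically pass to its standard solver. With the published parameters, the solver has a correction budget that depends only on the rank of the data. With the best rescaling, nondecreasing penalties and averaging, it needs $\Theta(\sqrt n/\varepsilon)$ iterations in the worst case, already in dimension six. These are lower bounds for particular algorithms, not for problem (1) itself. Several questions are left open here:

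- The last line of (2) gives a weak bound when the penalty falls by a large total factor. We have not determined whether such schedules can beat $\sqrt n/\varepsilon$.
- Our proofs do not cover warm starts, other splittings such as FaLRR (Xiao et al., 2015), or reweighted least squares (Lu et al., 2015).
- Theorem 3.2 applies to the last iterate, but the matching upper bound uses averaging. The exact complexity of the last iterate may be larger.

## Appendix

**Proof (of Lemma 3.1).** Subtract $Z^\circ$ from $Z,Z^+,J^+$, and subtract $E^\circ$ from $E,E^+,R^+$. This preserves (3) and $g$. So we may assume $Z^\circ=0$, $E^\circ=0$ and $R^+=-AZ^+$.

Put $\hat v=v+R^+-E$. Since $u^+=A^\top\hat v$,

$$\langle Z^+,u^+\rangle+\langle R^+,\hat v\rangle=0.$$

Using $Z^+-u^+=J^+-u$ and $u=g+J^+-Z$, we have

$$\begin{aligned}|Z^+|^2+|u^+|^2&=|J^+-u|^2+2\langle Z^+,u^+\rangle\\&=|Z|^2+|u|^2-|J^+-Z|^2-2\langle J^+,g\rangle+2\langle Z^+,u^+\rangle.\end{aligned}$$

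Using $E^++v^+=v+R^+$ and $v=\hat v-R^++E$, we have

$$\begin{aligned}|E^+|^2+|v^+|^2&=|v+R^+|^2-2\langle E^+,v^+\rangle\\&=|E|^2+|v|^2-|R^+-E|^2-2\langle E^+,v^+\rangle+2\langle R^+,\hat v\rangle.\end{aligned}$$

Adding the two identities proves the lemma. ■

**Proof (of Lemma 4.1).** Let $C$ and $G$ be the diagonal blocks of $Z$. Deleting the off-diagonal blocks of $Z$ and of $X-XZ$ gives

$$F(Z)\ge\|C\|_*+\lambda\|X_c-X_cC\|_{2,1}+\|G\|_*+\lambda\|X_o-X_oG\|_{2,1}.$$

Equality requires the off-diagonal blocks of $X-XZ$ to vanish. For the clean block,

$$\|C\|_*\ge\langle P_c,C\rangle=\mathrm{rank}(X_c)-\langle(X_c^\dagger)^\top,X_c-X_cC\rangle\ge\mathrm{rank}(X_c)-\lambda_0\|X_c-X_cC\|_{2,1}.$$

For the outliers, $\|X_oG\|_{2,1}\le\sqrt m\|X_o\|\,\|G\|_*$. Therefore

$$F(Z)\ge F(Z^*)+(\lambda-\lambda_0)\|X_c-X_cC\|_{2,1}+(1-\lambda\sqrt m\|X_o\|)\|G\|_*.$$

So $Z^*$ is optimal, and every minimizer satisfies $XZ=X_c\oplus0$. A solvable system $AZ=B$ has $A^\dagger B$ as its unique solution of least nuclear norm (Liu et al., 2013, Theorem 4.1). Hence every minimizer equals $X^\dagger(X_c\oplus0)=Z^*$. ■
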